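# How many observations does it take to estimate the SECO?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Floods, storms and heat waves are often recorded at more sites than there are years of data. The usual summary of the dependence among $d$ annual maxima is the extremal coefficient $\theta\in[1,d]$, read as an effective number of independent variables. It is the building block of the variable clustering method of Boulin, Di Bernardino, Laloë and Toulemonde [1]. In their AI-block models the variables split into independent groups, and a partition $O=\{O_1,\dots,O_K\}$ has this property exactly when
$$\mathrm{SECO}(O)=\sum_{g=1}^K\theta^{(O_g)}-\theta$$
vanishes. They calibrate their algorithm with a rank-based estimator of the SECO, and illustrate it with $d=1600$ variables and $n=800$ observations. The result supporting this calibration keeps $d$ fixed.

How large can $d$ be if the SECO is to be estimated at all? With known margins the dimension plays no role, because $\theta$ is the rate of an observable exponential variable. With unknown margins there is an obstacle. The largest standardized variable lies near the quantile of order $1-1/\theta$, while $n$ observations locate quantiles only up to the order $1-1/n$.

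Earlier work points to a barrier at $d\approx n$. The limit theory of the madogram ([5, 11]) is in fixed dimension, and the concentration bound of [7] deteriorates with $d$. The recent linearizations of [3] cover very many low-dimensional margins, but for the full vector they require $d$ to be smaller than the square root of the number of exceedances. Closest to our question, [2] observes that the madogram and the empirical tail estimator have a restricted range, and cannot recognize independence when $d>n$. We know of no published estimator that is consistent, uniformly over extreme value copulas, in that regime.

In this work, we show that the barrier is at
$$d=n(\ln n)^{2+o(1)},$$
and that the transition is of the all-or-nothing type. If $d=o(n\ln^2n)$, an explicit rank statistic estimates $\theta$, and the SECO of any given partition, with error $o(d)$. No smoothness or sparsity is assumed. If $d\gg n(\ln n\,\ln\ln n)^2$, no procedure can even distinguish $\theta\ge0.99d$ from $\theta\le0.01d$. Testing whether the SECO of two blocks is exactly zero is much easier: against a SECO of order $d$, it is enough that $n\gg d^{2/3}$.

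We borrow the pairing of polynomial approximation with moment matching from the estimation of nonsmooth functionals [9]. We follow in particular Wu and Yang [15] on the support size of a discrete distribution, a problem where one logarithm is gained over the plug-in estimator (see also [14]). Our estimator is also related to decompounding [4]. The main new difficulty is in the lower bound, because taking ranks couples all the observations.

We write $[\![d]\!]=\{1,\dots,d\}$ and use bold letters for vectors. The total variation norm of a complex measure is $\|\cdot\|$, and $d_{TV}$ is the total variation distance. A nondecreasing function $Y$ is identified with the measure given by $Y(0,v]=Y(v)$. Limits are taken as $n\to\infty$ with $d=d_n$, and $a\gg b$ means $a/b\to\infty$.

Section 2 sets up the problem. Section 3 constructs the estimator, Section 4 gives the lower bound, and Section 5 treats the test. The proofs are in the Appendix.

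## 2 The estimation problem

### 2.1 Extreme value theory

Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ with continuous margins $G_1,\dots,G_d$ and an extreme value copula. If $\mathbf X$ has such a law and $W_j=-\ln G_j(X_j)$, then
$$\mathbb P\{\mathbf W>\mathbf x\}=e^{-L(\mathbf x)},\qquad L(\mathbf x)=\int\max_j(\omega_jx_j)\,H(d\boldsymbol\omega),\tag{1}$$
where $H$ is a measure on the unit simplex with $\int\omega_j\,dH=1$ for all $j$. Equivalently, $(1/W_j)_j$ is the componentwise maximum of a Poisson process whose intensity $\Lambda$ is the exponent measure ([13], Chapter 5).

The stable tail dependence function $L$ is nondecreasing, homogeneous of order one and 1-Lipschitz for the $\ell^1$ norm. For $S\subseteq[\![d]\!]$, the extremal coefficient is $\theta^{(S)}=L(\mathbf 1_S)$, and $\theta=\theta^{([\![d]\!])}$.

### 2.2 The madogram in high dimension

We observe independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$, with matrix of columnwise ranks $\mathbf R=(R_{i,j})$. The minimax risk is
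$$\mathcal R(n,d)=\inf_{\hat\theta}\ \sup_{\mathcal P_d}\ \frac{\mathbb E|\hat\theta-\theta|}{d},$$
the infimum being over all estimators. The constant $d/2$ shows that $\mathcal R\le1/2$. The estimator used in [1] is
$$\hat\theta_{\rm mad}=\frac{1/2+\hat\nu}{1/2-\hat\nu},\qquad \hat\nu=\frac1n\sum_{i=1}^n\Big(\max_j\frac{R_{i,j}}n-\frac1d\sum_{j=1}^d\frac{R_{i,j}}n\Big).$$
The following computation quantifies the saturation noticed in [2].

**Proposition 1.** *If the components of $\mathbf X$ are independent and $d/n\to c\in(0,\infty)$, then $\hat\theta_{\rm mad}/\theta\to(2/c)\tanh(c/2)$ in probability.*

For instance, take $d=2n$ independent variables. The partition into singletons has SECO zero, but its madogram estimate is about $0.24d$.

## 3 Consistent estimation of the SECO beyond the sample size

Let $n_0=\lfloor n/2\rfloor$. For $i\le n_0$, define the rank statistic
$$N_i(k)=\#\{j:\ X_{n_0+i,j}\text{ exceeds the $k$th largest of }X_{1,j},\dots,X_{n_0,j}\}.$$
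The classical tail estimator [8] only records whether such counts are zero, and zeros disappear when $\theta$ is large. We use the size of the counts, which are nearly compound Poisson.

**Lemma 1.** *For $\mathbf x\in[0,\infty)^d$, let $N(\mathbf x)=\#\{j:W_j<x_j\}$. There are $\nu_1,\dots,\nu_d\ge0$ with $\sum_s\nu_s=L(\mathbf x)$ and $\sum_ss\nu_s=\sum_jx_j$ such that, for all $y\in[0,1]$,*
$$\Big|\mathbb E\,y^{N(\mathbf x)}-\exp\Big\{-\sum_s\nu_s(1-y^s)\Big\}\Big|\le\sum_jx_j^2.$$

The total intensity $\sum_s\nu_s$ corresponds to $y=0$, but the exponent can be estimated only near $y=1$. We extrapolate with the Chebyshev polynomial $\mathcal T_D$ of degree $D$.

**Algorithm 1** Estimation of $\theta$, with an integer parameter $k$

1. Set $k_0=\lceil\ln^2n\rceil$ and $\hat\theta_0=k_0^{-1}\#\{i:N_i(k_0)\ge1\}$.
2. Set $\tau=(1+kd/n_0)^{-1}$ and $D=\lfloor(\ln n)/20\rfloor$, and expand
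$$P(y)=\frac{\mathcal T_D(2e^\tau y-1)}{\mathcal T_D(2e^\tau-1)}=\sum_{r=0}^Dp_ry^r.$$
3. Compute
$$\hat g_r=\frac1{n_0}\sum_{i=1}^{n_0}e^{-r\tau N_i(k)},\qquad\hat\theta_1=-\frac{n_0}k\sum_{r=1}^Dp_r\ln\hat g_r.$$
4. Select $\hat\theta_0$ if $\hat\theta_0\le n/\ln^3n$, and $\hat\theta_1$ otherwise. Return the projection $\hat\theta$ of this value on $[1,d]$.

The cost is $O(nd+n\ln n)$ operations. Running the algorithm on each block, with the same $k$, gives $\widehat{\mathrm{SECO}}(O)=\sum_g\hat\theta^{(O_g)}-\hat\theta$.

**Theorem 1.** *Suppose that $d=o(n\ln^2n)$, and let $k\to\infty$ with $k\max(d,n)=o(n\ln^2n)$.*

1. *We have*
$$\sup_{\mathcal P_d}\mathbb E|\hat\theta-\theta|=o(d),\qquad\sup_O\sup_{\mathcal P_d}\mathbb E\big|\widehat{\mathrm{SECO}}(O)-\mathrm{SECO}(O)\big|=o(d).$$
2. *If moreover $k\gg\ln\ln n$, then $\hat\theta/\theta\to1$ in probability, uniformly over $\mathcal P_d$. Such a $k$ exists whenever $d=o(n\ln^2n/\ln\ln n)$.*

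**Remark 1.** The square of the logarithm has a simple origin. Sampling noise allows a degree $D$ of order $\ln n$. A polynomial of this degree can fall from 1 to nearly 0 within a distance $\tau$ of the end of an interval as soon as $\tau\gg D^{-2}$. The constants in Algorithm 1 are chosen for the proof, and we make no claim for moderate $n$.

## 4 Indistinguishable models

Slightly beyond the range of Theorem 1, very different copulas produce almost the same ranks.

**Theorem 2.** *Suppose that*
$$d\gg n(\ln n\,\ln\ln n)^2,\tag{2}$$
*and fix $B\ge1$ and $\varepsilon\in(0,1/4)$. There are exchangeable extreme value copulas $C_0,C_1$ in dimension $d$ such that the total variation distance between the two laws of $\mathbf R$ tends to zero, while for large $n$ and all $S\subseteq[\![d]\!]$,*
$$\big|\theta_{C_0}^{(S)}-|S|\big|\le6\varepsilon|S|,\qquad\Big|\theta_{C_1}^{(S)}-\frac dB\big(1-e^{-B|S|/d}\big)\Big|\le6\varepsilon|S|.\tag{3}$$

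Under $C_0$ most variables are extreme on their own. Under $C_1$ they are extreme in random groups of about $B$.

Theorem 2 applies to rank procedures whatever the margins, including the GEV margins of [1]. When the margins are only known to be continuous, nothing is gained by looking beyond the ranks. This follows from a standard use of Ramsey's theorem, as in [12].

**Lemma 2.** *Let $\phi:\mathbb R^{n\times d}\to[0,1]$ be measurable and $\eta>0$. There are a $[0,1]$-valued function $\psi$ and a prior on continuous margins such that, for every copula, the prior average of $\mathbb E\phi(\mathbf X_1,\dots,\mathbf X_n)$ is within $2\eta$ of $\mathbb E\psi(\mathbf R)$.*

**Corollary 1.** *The risk $\mathcal R(n,d)$ tends to $0$ if $d=o(n\ln^2n)$, and to $1/2$ under (2).*

**Corollary 2.** *Assume (2), fix $\delta,\eta>0$, and let $O$ have blocks of size at most $(1-\delta)d$. For any test on $\mathcal P_d$ of $\mathrm{SECO}(O)\le\eta d$ against $\mathrm{SECO}(O)\ge\delta d/5$, the two maximal error probabilities sum to at least $1-o(1)$.*

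**Remark 2.** The power of $\ln n$ is thus exact, but we do not locate the transition within the remaining factor $(\ln\ln n)^2$. There is no conflict with the exact recovery result of [1], which uses pairs of variables only and assumes a separation condition.

## 5 Testing an AI-block structure

Let $O=\{O_1,O_2\}$, $n\le d$ and $p=n_0/d$. Let $N_i^{(g)}$ be the count $N_i(1)$ restricted to the block $O_g$. Denote by $\hat c$ the empirical covariance, with divisor $n_0$, of $(1-p)^{N_i^{(1)}}$ and $(1-p)^{N_i^{(2)}}$.

**Proposition 2.** *The test that rejects $\mathrm{SECO}(O)=0$ when $\hat c>3\sqrt{\ln(6/\alpha)/(2n_0)}$ has level $\alpha$ on $\mathcal P_d$. Its power tends to one along any sequence of laws with $\mathrm{SECO}(O)\gg d^2n^{-3/2}$.*

Take for example two blocks of equal size and $n\approx d^{0.9}$. A SECO of at least $d/10$ can then be told from zero, but for no fixed $\eta>0$ can it be told from a SECO of at most $\eta d$. Allowing weak dependence between the blocks therefore changes the required sample size by a power of $d$. We do not know whether the exponent $2/3$ given by Proposition 2 is optimal.

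## A Proofs of main results

### A.1 The upper bound

We condition on the first half of the sample. The algorithm then estimates $L$ at a random vector of thresholds, and homogeneity converts this value into $\theta$.

**Proof of Theorem 1.** It suffices to argue along an arbitrary sequence of laws. Note that $k=o(\ln^2n)$, and put $b=n/\ln^3n$.

*Step 1: the thresholds.* Let $k'\in\{k_0,k\}$ and $t=k'/n_0$. Let $T_j$ be the $k'$th smallest of $W_{1,j},\dots,W_{n_0,j}$. Given $\mathbf T$, the $N_i(k')$ are independent copies of $N(\mathbf T)$.

By Rényi's representation, $T_j$ lies between $\Gamma/n_0$ and $\Gamma/(n_0-k')$, where $\Gamma$ is a sum of $k'$ independent standard exponential variables. Hence $\mathbb ET_j^2=O(t^2)$ and, for fixed $\eta\in(0,1)$ and large $n$,
$$\mathbb P\{|T_j-t|>\eta t\}\le2e^{-\eta^2k'/32}.\tag{4}$$
Replace by $t$ the coordinates for which $|T_j-t|>\eta t$. The Lipschitz property, monotonicity and homogeneity of $L$ give
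$$|L(\mathbf T)-t\theta|\le\eta t\theta+\sum_j|T_j-t|\mathbb 1_{\{|T_j-t|>\eta t\}}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E|L(\mathbf T)/t-\theta|\le\eta\theta+O\big(de^{-\eta^2k'/64}\big).\tag{5}$$

*Step 2: the estimator $\hat\theta_0$.* Take $k'=k_0$. The last term of (5) tends to zero, so $L(\mathbf T)=(1+o_P(1))t\theta$. Given $\mathbf T$, the variable $k_0\hat\theta_0$ is binomial with parameters $n_0$ and $1-e^{-L(\mathbf T)}$, and its mean tends to infinity in probability. Thus
$$\hat\theta_0=(1+o_P(1))\,(1-e^{-t\theta})/t.$$
Since $tb\to0$, we get $\hat\theta_0/\theta\to1$ in probability if $\theta\le2b$. Moreover, with probability tending to one, the algorithm selects $\hat\theta_0$ if $\theta<b/2$ and $\hat\theta_1$ if $\theta>2b$. It remains to study $\hat\theta_1$ when $\theta\ge b/2$.

*Step 3: the estimator $\hat\theta_1$.* Take $k'=k$. We have $\mathbb E|T_j/t-1|\to0$ and $dt^2=O(\ln^4n/n)$. So, with probability tending to one,
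$$\sum_jT_j\le2dt,\qquad\sum_jT_j^2\le n^{-1/2}.$$
Fix such a $\mathbf T$ and let $(\nu_s)$ be given by Lemma 1. For $r\le D$,
$$\psi_r:=\sum_s\nu_s(1-e^{-r\tau s})\le2r\tau dt\le2D\le(\ln n)/10.$$
By Lemma 1 and Hoeffding's inequality, $\max_r|\hat g_r-e^{-\psi_r}|\le2n^{-2/5}$ with probability tending to one. On this event,
$$\max_r|\ln\hat g_r+\psi_r|\le4n^{-3/10}.$$
All roots of $P$ are positive, so its coefficients alternate in sign and
$$\sum_r|p_r|=|P(-1)|\le\mathcal T_D(2e+1)\le13^D\le n^{3/20}.$$
Using $P(1)=1$, we obtain
$$t\hat\theta_1=\sum_s\nu_s\{1-P(e^{-\tau s})\}+O(n^{-3/20}).$$
Now $|\mathcal T_D|\le1$ on $[-1,1]$, and $\mathcal T_D(1+x)\ge1+D^2x$ for $x\ge0$. Therefore $|P(e^{-\tau s})|\le(1+2\tau D^2)^{-1}$ for every $s\ge1$. This bound tends to zero because $1/\tau=o(\ln^2n)$. Consequently,
$$\hat\theta_1=(1+o_P(1))L(\mathbf T)/t+O_P(n^{17/20}).$$

*Step 4: conclusion.* If $\theta\ge b/2$, then $n^{17/20}=o(\theta)$ and, eventually, $d/\theta\le2\ln^5n$. By (5), $\hat\theta_1-\theta=o_P(d)$, and $\hat\theta_1-\theta=o_P(\theta)$ when $k\gg\ln\ln n$. Together with Step 2, this proves the second assertion. It also gives $\mathbb E|\hat\theta-\theta|=o(d)$, since $|\hat\theta-\theta|\le d$.

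The hypotheses remain true for any sequence of dimensions $d'\le d$. Hence $\mathbb E|\hat\theta^{(S)}-\theta^{(S)}|\le o(1)|S|$ uniformly in $S$. Summing over the blocks proves the statement on the SECO. □

### A.2 The lower bound

Each observation will be driven by a subordinator with three parts: a drift, a gamma process and a compound Poisson process. Only the jump law of the last part differs between the two models. The gamma process absorbs a change in one jump, up to a signed measure that the ranks can hardly see. The law of the ranks is then almost a polynomial in the size of that jump, and matching moments concludes.

Below, $\kappa_0$, $\kappa$ and the constants in $\lesssim$ depend only on $B$ and $\varepsilon$. The lemmas are proved in Appendix B.

**Lemma 3.** *There is $\kappa_0\geq 1$ such that, for every integer $M\ge1$, there are probability measures $\rho_0,\rho_1$ on $[\varepsilon,\kappa_0M^2]$ with the same first $M$ moments, with mean at most $\kappa_0M$, and with $\rho_0\{\varepsilon\}\ge1-\varepsilon$ and $\rho_1\{B+\varepsilon\}\ge1-\varepsilon$.*

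Set
$$M=\lceil4\ln d\rceil,\qquad t_*=\kappa_0M^2,\qquad m=\lceil\ln M\rceil,\qquad J=4m^2,$$
$$a=32M,\qquad s=96t_*/M,\qquad\lambda=Jas/\varepsilon,\qquad\ell=n\lambda/d,\qquad\beta=1+2\varepsilon.$$
Since $\lambda$ is of order $(\ln d\,\ln\ln d)^2$, condition (2) gives $\ell\to0$ (consider $d\le n^2$ and $d>n^2$ separately). The ranks of a subsample are a function of $\mathbf R$. We may therefore increase $n$ and assume that $d^{3/4}\le n\le d$, still with $\ell\to0$.

Divide $I=(0,\lambda]$ into $J$ bins of equal length.

**Lemma 4.** *Let $u\in I$ and, for $l\le J$, let $\zeta_l$ be a probability measure on the $l$th bin. There are reals $c_l$ with $\sum_l|c_l|\le2$ such that $\gamma=\delta_u-\sum_lc_l\zeta_l$ annihilates all polynomials of degree at most $m$.*

Given measures $Y_1,\dots,Y_n$ on $I$, no two of which share an atom, define $\pi_i$ by $\pi_i(0,v]=d\,(1-e^{-Y_i(v)/d})$. Take independent Poisson processes with intensities $Y_i/d$, and list the indices of the nonempty ones in the order of their first points. This random *word* has law
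$$Q(w)=d^{-|w|}\prod_{i\notin w}e^{-Y_i(\lambda)/d}\int_{v_1<\dots<v_{|w|}}\prod_{l}\pi_{w_l}(dv_l).\tag{6}$$
Put $\Delta_i=1+\sup_{v\le\lambda}|Y_i(v)-\beta v|$, and consider the conditions
$$Y_i\ge\varepsilon\,\mathrm{Leb}\ \text{ and }\ Y_i(\lambda)\le d^{1/8}\quad(i\ge2),\qquad\sum_{i\ge2}\Delta_i^2\le\kappa nM\lambda.\tag{7}$$

**Lemma 5.** *Assume (7). Let $Y_*\ge\varepsilon\,\mathrm{Leb}$ be a measure on $I$ of mass at most $d^{1/4}/2$, and let $\gamma$ be as in Lemma 4. Suppose that neither shares an atom with $Y_2,\dots,Y_n$. For $z\in\mathbb C$, define $Q_z$ by (6) with $Y_1=Y_*+z\gamma$. Then*
$$\sup_{|z|\le8t_*}\|Q_z^{\otimes d}\|\le e^{o(M)},$$
*uniformly over these choices.*

**Proof of Theorem 2.**

*Step 1: the copulas.* For $q\in\{0,1\}$, let $Y$ be a subordinator with $\mathbb Ee^{-xY(v)}=e^{-v\Psi_q(x)}$, where
$$\Psi_q(x)=\varepsilon x+\frac\varepsilon s\ln(1+sx)+\int\frac{1-e^{-tx}}t\,\rho_q(dt).$$
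We realize the last part with jump rate $1/\varepsilon$ and jump law $\mu_q$, which is $\varepsilon t^{-1}\rho_q(dt)$ completed by an atom at zero. The laws $\mu_0,\mu_1$ are supported by $[0,t_*]$ and have the same first $M$ moments.

Given $Y$, let $W_1,\dots,W_d$ be the first points of independent Poisson processes with intensity $Y/d$. This is the Lévy-frailty construction of [10]. With $0=x_{(0)}\le x_{(1)}\le\dots\le x_{(d)}$, independence of the increments gives
$$\mathbb P\{\mathbf W>\mathbf x\}=\exp\Big\{-\sum_j(x_{(j)}-x_{(j-1)})\Psi_q\Big(\frac{d-j+1}d\Big)\Big\}.$$
The exponent is homogeneous, so $-\mathbf W$ has an extreme value copula $C_q$, and $\theta^{(S)}_{C_q}=\Psi_q(|S|/d)/\Psi_q(1/d)$.

The function $\varphi(y)=(1-e^{-y})/y$ takes values in $(0,1]$ and is $1/2$-Lipschitz. Hence, for $x\in(0,1]$,
$$|\Psi_0(x)/x-1|\le4\varepsilon,\qquad|\Psi_1(x)/x-\varphi(Bx)|\le4\varepsilon.$$
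Also $d\,\Psi_q(1/d)\in[1,1+2\varepsilon]$ for large $d$, since $s$ and $t_*$ are $o(d)$. This proves (3).

*Step 2: reduction to one window.* Generate the $n$ observations from independent subordinators $Y_1,\dots,Y_n$. Cut $(0,d^2\lambda]$ into $d^2$ windows of length $\lambda$, and record the word of each of the $d$ columns in each window.

Because of the drift, all $W_{i,j}$ are at most $d^2\lambda$ outside an event of probability at most $nd\,e^{-\varepsilon d\lambda}=o(1)$. The ranks are then determined by the order of first appearance in the concatenated words.

Different windows give independent and identically distributed data. It therefore suffices to show that the two laws of the $d$ words from $I$ are at distance $o(d^{-2})$. Given the subordinators, these words have law $Q^{\otimes d}$.

*Step 3: reduction to one jump.* Change the exponents of $Y_1,\dots,Y_n$ from $\Psi_0$ to $\Psi_1$ one at a time, and relabel so that $Y_1$ is the one being changed. Let $\mathcal E$ be the event that (7) holds and that the compound Poisson part of $Y_1$ has at most $d^{1/8}$ jump times in $I$. We claim that $\mathbb P(\mathcal E^c)=O(d^{-4})$ for a suitable $\kappa$.

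Under either exponent, $\lambda\ge\max(2s,t_*)$ gives $\ln\mathbb Ee^{Y_i(\lambda)/\lambda}\le3\varepsilon+2$. So $\mathbb P\{Y_i(\lambda)>d^{1/8}\}$ is smaller than any power of $1/d$. The same holds for the number of jump times, which is Poisson with mean $\lambda/\varepsilon$.

Next, $Y_i(v)-\beta v$ is a martingale whose variance at $\lambda$ is $\lambda(\varepsilon s+\int t\,d\rho_q)\lesssim M\lambda$. Doob's inequality yields $\mathbb E\Delta_i^2\lesssim M\lambda$. On $\{Y_i(\lambda)\le d^{1/8}\}$ we have $\Delta_i^2\le4d^{1/4}$. By Hoeffding's inequality and $n\ge d^{3/4}$, the sum of the variables $\min(\Delta_i^2,4d^{1/4})$ exceeds its mean by $n$ with probability at most $\exp(-d^{1/4}/8)$. The claim follows.

Condition on $Y_2,\dots,Y_n$ and on these jump times, within $\mathcal E$. Change the laws of the jump sizes from $\mu_0$ to $\mu_1$ one at a time. We show in Step 4 that each change moves the law of the words by at most $6Je^{-M}$. The total distance is then at most
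$$n\big(6Jd^{1/8}e^{-M}+O(d^{-4})\big)=o(d^{-2}),$$
as required.

*Step 4: one jump.* Let $u$ be its time and $t$ its size. Write the gamma part of $Y_1$ as $\sum_lg_l\zeta_l$, where $g_l$ is the mass of the $l$th bin. A gamma process is independent of its total mass once normalized (see [6]). So the $g_l$ are independent of the $\zeta_l$ and of each other, with density
$$f(x)=\frac{x^{a-1}e^{-x/s}}{(a-1)!\,s^a},\qquad x>0.$$
We extend $f$ to $\mathbb C$ by this formula. Condition also on the $\zeta_l$ and on the other jump sizes. Then $Y_1=Y^0+t\delta_u+\sum_lg_l\zeta_l$, with $Y^0\ge\varepsilon\,\mathrm{Leb}$ fixed. Take $c_l$ and $\gamma$ from Lemma 4 and put $x_l=g_l+c_lt$, so that
$$Y_1=Y_*+t\gamma,\qquad Y_*=Y^0+\sum_lx_l\zeta_l.$$

Let $\mathcal B=[as/2,2as]^J$. For $\mathbf x\in\mathcal B$, the mass of $Y_*$ is at most $3\varepsilon\lambda+d^{1/8}t_*\le d^{1/4}/2$. Almost surely no atoms are shared, so Lemma 5 applies; write $Q_{z,\mathbf x}$ for $Q_z$. For a $[0,1]$-valued function $\phi$ of the $d$ words, define the entire function
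$$F(z)=\int_{\mathcal B}\prod_lf(x_l-c_lz)\Big(\int\phi\,dQ_{z,\mathbf x}^{\otimes d}\Big)d\mathbf x.$$

For $t\in[0,t_*]$ we have $|c_lt|\le as/4$. Thus $F(t)=\mathbb E_t[\phi\,\mathbb 1_{\{\mathbf x\in\mathcal B\}}]$, where $\mathbb E_t$ is the conditional expectation when the jump has size $t$. Chernoff's bound gives $\mathbb P\{g_l\notin[3as/4,7as/4]\}\le2e^{-a/32}$, and so
$$|\mathbb E_t\phi-F(t)|\le2Je^{-M}.\tag{8}$$

For $x\ge as/2$ and $z\in\mathbb C$,
$$|f(x-z)|\le f(x)(1+|z|/x)^ae^{|z|/s}\le f(x)e^{3|z|/s}.$$
With Lemma 5, this gives, for $|z|\le8t_*$ and large $d$,
$$|F(z)|\le e^{6|z|/s+o(M)}\le e^{M/2+o(M)}\le e^M.$$
By Cauchy's estimates, $F$ differs on $[0,t_*]$ from its Taylor polynomial of degree $M$ by at most $e^M\sum_{j>M}8^{-j}\le e^{-M}$. This polynomial has the same integral under $\mu_0$ and $\mu_1$. Together with (8),
$$\Big|\int\mathbb E_t\phi\,(\mu_0-\mu_1)(dt)\Big|\le6Je^{-M}.$$
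Since $\phi$ is arbitrary and $d_{TV}$ is convex, the bound survives removal of the conditioning. □

**Proof of Corollaries 1 and 2.** The first limit in Corollary 1 is Theorem 1. Under (2), apply Lemma 2 and Theorem 2 to $\phi=\hat\theta/d$, truncated to $[0,1]$. Its prior expectations under $C_0$ and $C_1$ differ by $o(1)$. By (3),
$$2\mathcal R(n,d)\ge1-1/B-12\varepsilon-o(1).$$
Let $B\to\infty$ and $\varepsilon\to0$.

For Corollary 2, take $B=1$. Under $C_0$, $\mathrm{SECO}(O)\le12\varepsilon d$. The function $\varphi$ is convex and decreasing, with $\varphi'(1)=2/e-1<-1/4$. Hence, under $C_1$,
$$\mathrm{SECO}(O)/d\ge\varphi(1-\delta)-\varphi(1)-12\varepsilon\ge\delta/4-12\varepsilon.$$
Choose $\varepsilon$ small, and apply Lemma 2 and Theorem 2 to the test. □

### A.3 The test

Every point of the spectral measure contributes a nonnegative amount to the covariance, so no cancellation can hide a positive SECO.

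**Proof of Proposition 2.** Let $T_j=\min_{i\le n_0}W_{i,j}$, an exponential variable with mean $1/n_0$. Let $c(\mathbf T)$ be the conditional covariance that $\hat c$ estimates. Hoeffding's inequality, applied to three empirical means, gives
$$\mathbb P\{|\hat c-c(\mathbf T)|>3x\}\le6e^{-2n_0x^2}.\tag{9}$$
For independent blocks $c(\mathbf T)=0$, which gives the level.

Let $S$ contain each index independently with probability $p$, and let $\mathbf T_S$ be $\mathbf T$ with the coordinates outside $S$ set to zero. The probability that $S$ misses $N$ given indices is $(1-p)^N$. Hence
$$c(\mathbf T)=\mathbb E_S\big[e^{-L(\mathbf T_S)}-e^{-L(\mathbf T_{S\cap O_1})-L(\mathbf T_{S\cap O_2})}\big]\ge\mathbb E_S\Big[e^{-\sum_{j\in S}T_j}\int\min_{g=1,2}\ \max_{j\in S\cap O_g}\omega_jT_j\ dH\Big],$$
by (1) and $e^x-1\ge x$. For each $\boldsymbol\omega$, let $j_g$ be the first maximizer of $\omega_j$ on $O_g$, so that $\mathrm{SECO}(O)=\int\omega_{j_1}\wedge\omega_{j_2}\,dH$. Restricting to $\{j_1,j_2\in S\}$ and using Jensen's inequality,
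$$c(\mathbf T)\ge p^2e^{-p\sum_jT_j}\int e^{-T_{j_1}-T_{j_2}}(T_{j_1}\wedge T_{j_2})(\omega_{j_1}\wedge\omega_{j_2})\,dH.$$

Fix $\eta>0$. By Markov's inequality, two things hold with probability at least $1-5\eta-4e^{-n_0}$. First, $p\sum_jT_j\le1/\eta$. Second, the $\boldsymbol\omega$ with $T_{j_1},T_{j_2}\in[\eta/n_0,1]$ carry at least half of the integral giving the SECO. On this event,
$$c(\mathbf T)\ge\frac\eta2e^{-2-1/\eta}\,\frac{n_0\,\mathrm{SECO}(O)}{d^2}\gg n^{-1/2}.$$
We conclude by (9), letting $\eta\to0$. □

## B Proofs of auxiliary results

### B.1 Ranks and exceedance counts

**Proof of Proposition 1.** Let $r_i=n+1-\max_jR_{i,j}$. The definition of $\hat\nu$ gives
$$\frac n{1+\hat\theta_{\rm mad}}=\frac1n\sum_ir_i-\frac12.$$
For integers $0\le x\le n$, $\mathbb P\{r_1>x\}=(1-x/n)^d\le e^{-xd/n}$. So $\mathbb Er_1\to(1-e^{-c})^{-1}$ and $\mathbb Er_1^2$ is bounded. For $x\le y<n$,
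$$\mathbb P\{r_1>x,r_2>y\}=\Big(\frac{(n-y)(n-x-1)}{n(n-1)}\Big)^d\le\mathbb P\{r_1>x\}\,\mathbb P\{r_2>y\}.$$
The $r_i$ are therefore nonpositively correlated, and $n/(1+\hat\theta_{\rm mad})\to\frac12\coth(c/2)$ in probability. Since $\theta=d$, the result follows. □

**Proof of Lemma 1.** Say that a point $\mathbf y$ of the Poisson process with intensity $\Lambda$ hits $j$ if $x_jy_j>1$. Let $\nu_s$ be the intensity of the points that hit exactly $s$ indices. Then $\sum_s\nu_s=L(\mathbf x)$. The number of hits on $j$ is Poisson with mean $x_j$, so $\sum_ss\nu_s=\sum_jx_j$.

The total number of hits has generating function $\exp\{-\sum_s\nu_s(1-y^s)\}$. It equals $N(\mathbf x)$ unless some index is hit twice, which has probability at most $\sum_jx_j^2$. □

**Proof of Lemma 2.** For an integer matrix $\mathbf k$, let $\bar\phi(\mathbf k)$ be the mean of $\phi$ on $\mathbf k+[0,1]^{n\times d}$. Given a set of $nd$ positive integers and a rank matrix $\mathbf r$, form $\mathbf k$ by placing the $n$ smallest integers in the first column, the next $n$ in the second, and so on, in the order prescribed by $\mathbf r$. Colour the set by the function $\mathbf r\mapsto\eta\lfloor\bar\phi(\mathbf k)/\eta\rfloor$.

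There are finitely many colours. By Ramsey's theorem, some infinite set of integers has all its subsets of size $nd$ of a single colour $\psi$. Choose in it $k_{1,1}<\dots<k_{N,1}<k_{1,2}<\dots<k_{N,d}$.

Let $(U_{i,j})$ be a sample from the copula, and let the $V_{l,j}$ be independent uniform variables. For $h\in(0,1)$, put
$$X_{i,j}=k_{l,j}+(1-h)V_{l,j}+hU_{i,j},\qquad l=\lceil NU_{i,j}\rceil.$$
Given $V$, this transformation is strictly increasing, so it preserves the copula and defines continuous margins. The law of $V$ is our prior.

Outside an event of probability at most $dn^2/N$, the indices $l$ are distinct within each column. Given $U$, the sample is then uniform on a cube of side $1-h$ inside $\mathbf k+[0,1]^{n\times d}$, where $\mathbf k$ has ranks $\mathbf R$. The total error is at most $\eta+dn^2/N+ndh$. Take $N$ large and $h$ small. □

### B.2 Moments and interpolation

**Proof of Lemma 3.** Let $A=8B/\varepsilon$, $x_0=B$, and $x_k=Ak^2$ for $1\le k\le M$. Lagrange interpolation gives $p(0)=\sum_{k=0}^M\alpha_kp(x_k)$ for every polynomial $p$ of degree at most $M$. Here $\alpha_0=\prod_{k\ge1}x_k/(x_k-B)\ge1$ and, for $k\ge1$,
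$$|\alpha_k|=\frac B{Ak^2-B}\prod_{1\le l\le M,\ l\ne k}\frac{l^2}{|l^2-k^2|}=\frac B{Ak^2-B}\cdot\frac{2\,(M!)^2}{(M-k)!\,(M+k)!}\le\frac{4B}{Ak^2}.$$
In particular $\sum_{k\ge1}|\alpha_k|\le\varepsilon$. The positive and negative parts of $\delta_0-\sum_k\alpha_k\delta_{x_k}$ therefore have a common mass in $[1,1+\varepsilon]$.

After normalization they have the same first $M$ moments, and they give mass at least $1-\varepsilon$ to $0$ and to $B$ respectively. Their common mean is at most $\sum_{k\ge1}|\alpha_k|x_k\le4BM$. Translate both by $\varepsilon$. □

**Proof of Lemma 4.** If $p$ has degree at most $m$, the Markov brothers' inequality gives $\sup_I|p'|\le(2m^2/\lambda)\sup_I|p|$. The oscillation of $p$ on a bin is thus at most $\frac12\sup_I|p|$, and
$$|p(u)|\le2\max_l\Big|\int p\,d\zeta_l\Big|.$$
So $(\int p\,d\zeta_l)_l\mapsto p(u)$ is a well-defined linear form of norm at most 2 on a subspace of $(\mathbb R^J,|\cdot|_\infty)$. A Hahn–Banach extension provides the $c_l$. □

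### B.3 The law of a word

If the other observations had constant hazard, the probability of a short word would be a polynomial in the position of observation 1, and $\gamma$ would annihilate it. We bound the contribution of long words and that of the fluctuations of the hazards.

**Proof of Lemma 5.** On the disc $|y|\le d^{1/4}$, the function $y\mapsto d(1-e^{-y/d})-y$ has derivative bounded by $2d^{-3/4}$. So $\|\pi-Y\|\le2d^{-1/2}$ for any complex measure $Y$ with $\|Y\|\le d^{1/4}$. Writing $\pi_1^z$ for the measure associated with $Y_*+z\gamma$, it follows that, for large $d$,
$$\pi_1^z-\pi_1^0=z\gamma+e_z\ \text{ with }\|e_z\|\le1,\qquad\sup_v|\pi_i(0,v]-\beta v|\le\Delta_i\quad(i\ge2).$$
In particular $\pi_i(I)\le y_i:=\beta\lambda+\Delta_i$. Moreover, $\pi_1^0$ and all the $\pi_i$ dominate $(\varepsilon/2)\mathrm{Leb}$.

Since $\gamma(I)=0$, the masses of $Y_1$ and $\pi_1^z$ do not depend on $z$. Thus $\sum_wQ_z(w)=1$, and $Q_z(w)=Q_0(w)$ if $1\notin w$. By the Cauchy–Schwarz inequality,
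$$\|Q_z^{\otimes d}\|\le(1+V)^{d/2},\qquad V=\sum_{w\ni1}\frac{|Q_z(w)-Q_0(w)|^2}{Q_0(w)}.$$
We must show that $dV=o(M)$.

Fix $S\subseteq\{2,\dots,n\}$ of size $k$, and let $w$ range over the orderings of $S\cup\{1\}$. By (6),
$$Q_z(w)=b_S\,d^{-k-1}\int q_w\,d\pi_1^z,\qquad Q_0(w)\ge b_S\,d^{-k-1}\frac{(\varepsilon\lambda/2)^{k+1}}{(k+1)!}.$$
Here $0<b_S\le1$, and $q_w(v)$ is the $\bigotimes_{i\in S}\pi_i$-measure of the times that produce the order $w$ when index 1 is placed at $v$. Putting $\xi_S=\sum_w|\int q_w\,d(z\gamma+e_z)|$, we obtain
$$dV\le\frac2{\varepsilon\lambda}\sum_{k\ge0}\frac{(k+1)!}{(\varepsilon\lambda d/2)^k}\sum_{|S|=k}\xi_S^2.\tag{10}$$

Let $\bar q_w$ be defined like $q_w$, with each $\pi_i$ replaced by $\beta\,\mathrm{Leb}$. If $r$ letters precede 1 in $w$, then
$$\bar q_w(v)=\beta^k\frac{v^r(\lambda-v)^{k-r}}{r!\,(k-r)!},$$
so $\int\bar q_w\,d\gamma=0$ for $k\le m$. Both $\sum_wq_w$ and $\sum_w\bar q_w$ are at most $y_S:=\prod_{i\in S}y_i$.

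To compare $q_w$ with $\bar q_w$, replace the measures $\pi_i$ one at a time. When $v$ and the other $k-1$ times are fixed, they cut $I$ into $k+1$ intervals, each corresponding to one word. On each interval, $\pi_i$ and $\beta\,\mathrm{Leb}$ differ by at most $2\Delta_i$. Therefore
$$\sum_w|q_w(v)-\bar q_w(v)|\le2(k+1)\,y_S\sum_{i\in S}\frac{\Delta_i}{y_i}.$$
As $\|\gamma\|\le3$ and $|z|\le8t_*$, this yields
$$\xi_S^2\lesssim y_S^2\Big(1+t_*^2\mathbb 1_{\{k>m\}}+t_*^2(k+1)^3\sum_{i\in S}\frac{\Delta_i^2}{y_i^2}\Big).$$

By (7) and $M\le\lambda$, we have $\sum_iy_i^2\le\kappa'n\lambda^2$ for a constant $\kappa'\ge\kappa$. Hence
$$\sum_{|S|=k}y_S^2\le\frac{(\kappa'n\lambda^2)^k}{k!},\qquad\sum_{|S|=k}y_S^2\sum_{i\in S}\frac{\Delta_i^2}{y_i^2}\le\frac{kM}\lambda\cdot\frac{(\kappa'n\lambda^2)^k}{k!}.$$
Inserting these bounds in (10),
$$dV\lesssim\frac1\lambda\sum_{k\ge0}(k+1)\Big(\frac{2\kappa'\ell}\varepsilon\Big)^k\Big(1+t_*^2\mathbb 1_{\{k>m\}}+k(k+1)^3\,\frac{t_*^2M}\lambda\Big).$$
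Finally, $\ell\to0$, $\lambda\ge t_*=\kappa_0M^2$ and $e^{-2m}\le M^{-2}$. For large $d$ we conclude that
$$dV\lesssim\frac1\lambda+\frac{t_*^2e^{-2m}}\lambda+\frac{t_*^2M\ell}{\lambda^2}\lesssim1+\ell M=o(M).\qquad\square$$
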